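\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Entropy Selects the Number of Clusters: A Phase Transition for Gromov--Wasserstein Inference in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

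\begin{document}
\maketitle

\begin{abstract}
Variational inference in a stochastic block model (SBM) is a semi-relaxed Gromov--Wasserstein (srGW) problem with an entropic term. Since entropy makes transport plans dense, it has been regarded as an obstacle to selecting the number of clusters. We prove that entropy performs this selection by itself. Fit any fixed number of clusters larger than the true number $K^*$, and multiply the entropic term by a temperature $\eps$. If $\eps>1$ and the average degree diverges, however slowly, then with high probability every minimizer has exactly $K^*$ distinct clusters: the redundant ones are empty or are exact copies of the others. The threshold is sharp. Minimizers overfit for every $\eps<1$, and also for $\eps=1$ when $K^*\geq2$ and degrees are super-logarithmic, so that ordinary variational inference lies at the critical point. Above a constant temperature, the selection also holds at every near-optimal fixed point. Consequently, one run of tempered variational EM from a spectral initialization recovers the number of clusters, the labels and the connectivity matrix, with no sparsity penalty and no comparison between models.
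\end{abstract}

\section{Introduction}

Queric, Vincent-Cuaz, Bouveyron and Corneli \cite{Q} recently connected two approaches to node clustering. The first is the stochastic block model \cite[SBM]{Holland}, in which edge probabilities are determined by hidden labels, and which is commonly fitted by variational EM \cite{Daudin}. The second is semi-relaxed Gromov--Wasserstein (srGW) transport \cite{srGW}, which summarizes a large graph by a small weighted one. They observed that the variational objective is an srGW loss plus an entropic term. Their aim was to obtain the number of clusters from the same optimization problem as the other parameters. Since entropy rules out sparse plans, they removed it, proved consistency for a known number of clusters, and added a sparsity penalty whose ability to select this number was assessed by simulation. They asked whether, for an unknown number of clusters, the fitted graph is asymptotically weakly isomorphic to the true one. We show that this goal is reached by slightly \emph{increasing} the entropic term.

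\paragraph{Inference in SBMs and statistical guarantees}
When the number $K^*$ of classes is known, variational estimators are consistent, asymptotically normal and minimax optimal \cite{Celisse,Bickel,Gaucher}. The iterates of variational EM attain the optimal misclassification exponent \cite{ZZ,LWY}, and unregularized srGW estimators attain minimax rates \cite{Dufour}. When $K^*$ is unknown, likelihood methods with guarantees fit each candidate order and compare penalized scores \cite{WB,CL}. The recent result of \cite{CLM} does so for all diverging degrees, with a penalty of order $K^3\log N$ on the exact maximum likelihood. Spectral estimators of $K^*$ are also available \cite{LL}. Among the methods that select $K^*$ within a single fit, the trace-penalized semidefinite program of \cite{YSC} has guarantees for assortative models in an exact recovery regime. Pruning superfluous clusters during a variational, greedy or srGW fit works well in experiments \cite{HW,Come,Q,Dufour}, but we know of no consistency theorem for the resulting order.

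\paragraph{Contributions}
We fit $K>K^*$ clusters and multiply the entropic term by $\eps>0$, so that $\eps=1$ is variational inference and $\eps=0$ is the unregularized estimator of \cite{Q}. We allow general connectivity matrices, from dense graphs down to arbitrarily slowly diverging degrees.
\begin{enumerate}
\item For every $\eps>1$, the fitted graph is \emph{exactly} weakly isomorphic to a fit with $K^*$ clusters, with probability tending to one (Theorem~\ref{th:above}).
\item This fails for every $\eps<1$. It also fails for $\eps=1$ if $K^*\geq2$ and degrees grow faster than $\log N$ (Theorem~\ref{th:below}). Thus the critical temperature is $1$, whatever the parameters.
\item Above a constant temperature, the first result extends to all near-optimal fixed points of the EM updates (Theorem~\ref{th:fixed}), and hence to the limit points of an explicit algorithm (Corollary~\ref{cor:algo}).
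\end{enumerate}

Sections~\ref{sec:GW} and~\ref{sec:SBM} recall what is needed on Gromov--Wasserstein transport and on SBMs. Section~\ref{sec:main} contains the results, which are proved in the appendices.

\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$ and $\mathcal U_K=\{T\in\R_+^{N\times K}: T\mathbf 1_K=\mathbf 1_N/N\}$. Entropy and relative entropy are $\Ent$ and $\KL$. The Bernoulli mass function is $p(\cdot|\theta)$, and $\kl(\theta,\theta')$ is the relative entropy between two Bernoulli laws. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. Graphs are simple and undirected.

\section{Gromov--Wasserstein}\label{sec:GW}

\paragraph{Semi-relaxed barycenters}
Let $A$ be an $N\times N$ adjacency matrix. A plan $T\in\mathcal U_K$ sends its nodes to a target graph $(\Theta,\alpha)$, where $\Theta$ is a symmetric $K\times K$ matrix and $\alpha=T^\top\mathbf 1_N$. With the Bernoulli inner loss, the Gromov--Wasserstein (GW) cost \cite{Memoli,Q} of this plan is
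\[
\cL_0(T,\Theta)=-\sum_{i\neq j}\sum_{k,l}\log p(A_{ij}|\Theta_{kl})\,T_{ik}T_{jl}.
\]
An srGW barycenter minimizes this cost over both $T$ and $\Theta$, the marginal $\alpha$ being free.

\paragraph{Weak isomorphism and effective order}
GW distances do not distinguish a weighted graph from the one obtained by deleting nodes of zero mass and merging nodes with identical connections. The two graphs are \emph{weakly isomorphic} \cite{CM}. The intrinsic number of clusters of a fit is therefore its \emph{effective order}
\[
\widehat K(T,\Theta)=\text{number of distinct rows of the matrix }(\Theta_{kl})_{k,l\,:\,\alpha_k\alpha_l>0}.
\]
No tolerance enters this definition. A plan with only positive entries can have $\widehat K<K$.

\section{Stochastic Block Models}\label{sec:SBM}

The labels $Z_1,\dots,Z_N$ are i.i.d.\ with law $\alpha^*$ on $[K^*]$. Given $Z$, the variables $A_{ij}$, $i<j$, are independent Bernoulli with means $\Theta^*_{Z_iZ_j}$. We write $\Theta^*=\rho S$, with $S$ symmetric and $\rho\in(0,1]$, and we set $d=N\rho$. The parameters $\alpha^*,S,\rho$ may depend on $N$. The integers $K^*\leq K$ are fixed.

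\paragraph{Assumptions} Throughout, there are constants $\gamma,\zeta>0$ such that:
\begin{enumerate}
\item[\textbf{A1.}] $\max_b|S_{ab}-S_{a'b}|\geq\gamma$ for all $a\neq a'$;
\item[\textbf{A2.}] $\zeta+\gamma\leq S_{ab}\leq1-\zeta-\gamma$ for all $a,b$;
\item[\textbf{A3.}] $\alpha^*_a\geq2\gamma$ for all $a$;
\item[\textbf{A4.}] $d\to\infty$.
\end{enumerate}
We fit $\Theta$ in the set $\mathcal B_K$ of symmetric $K\times K$ matrices with entries in $[\zeta\rho,(1-\zeta)\rho]$. The case $\rho=1$ is the setting of \cite{Q}. In sparse graphs, this constraint requires the order of magnitude of the edge probabilities, as in \cite{Gaucher}. We assume neither assortativity nor full rank.

\subsection{Variational Inference}

For $T\in\mathcal U_K$, the rows $\tau_i$ of $\tau=NT$ are probability vectors with average $\alpha$. We use $T$ and $\tau$ interchangeably and define
\[
I(\tau)=\sum_i\KL(\tau_i\|\alpha)=N\log N-N\big[\Ent(T)-\Ent(T^\top\mathbf 1_N)\big].
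\]
This is $N$ times the mutual information of the plan. As shown in \cite[Section 3.1]{Q}, maximizing the evidence lower bound amounts to minimizing $\cL_0+2N^{-2}I$.

\section{Entropic Gromov--Wasserstein inference for SBM}\label{sec:main}

\subsection{Tempered estimators}

For a fixed temperature $\eps>0$ we study
\begin{equation}\label{eq:problem}
\min_{T\in\mathcal U_K,\ \Theta\in\mathcal B_K}\cL_\eps(T,\Theta),\qquad \cL_\eps=\cL_0+\frac{2\eps}{N^2}\,I .
\end{equation}
Every minimizer is a \emph{fixed point}, meaning that it satisfies
\begin{align}
\Theta_{kl}&=\text{projection of }\ \frac{\sum_{i\neq j}\tau_{ik}\tau_{jl}A_{ij}}{\sum_{i\neq j}\tau_{ik}\tau_{jl}}\ \text{ on }[\zeta\rho,(1-\zeta)\rho],\label{eq:M}\\
\tau_{ik}&\propto\alpha_k\exp\Big(\frac1\eps\sum_{j\neq i}\sum_l\tau_{jl}\log p(A_{ij}|\Theta_{kl})\Big).\label{eq:E}
\end{align}
An entry with zero denominator in \eqref{eq:M} is arbitrary. Indeed, \eqref{eq:M} says that $\Theta$ is optimal given $\tau$. Since $I(\tau)=\min_{\alpha'}\sum_i\KL(\tau_i\|\alpha')$, each row $\tau_i$ is also optimal given $\alpha$, $\Theta$ and the other rows, which is \eqref{eq:E}.

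\paragraph{Remarks and relation with prior works}
Update \eqref{eq:E} is that of deterministic annealing \cite{RGF,Rose,HB,UN}, where coinciding clusters are known to become locally unstable below a critical temperature. That calculation suggests our threshold. The standardized degrees $y_i$ within a class are nearly Gaussian. A small new cluster whose mean degree is shifted by $x$ standard deviations is profitable if the average of $e^{(xy_i-x^2/2)/\eps}$ exceeds one, and this average is close to $e^{x^2(1-\eps)/(2\eps^2)}$.

This heuristic covers one family of perturbations. It says nothing about the exponentially many splits adapted to the noise, or about very small clusters. Tempering is also a classical way to obtain risk bounds \cite{BC,Zhang,AR}, and Lemma~\ref{lem:info} uses that idea. Such bounds carry an additive error, so they cannot show that two clusters coincide.

\subsection{Theoretical analysis and phase transition}

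\subsubsection{Above the critical temperature}

Let $N_a$ be the size of class $a$. A plan induces a coupling $R_{ak}=N^{-1}\sum_{i:Z_i=a}\tau_{ik}$ of the true classes with the fitted clusters, with conditional laws $\pi_{ak}=NR_{ak}/N_a$. Define
\begin{gather*}
\ell_{ij}(k,l)=\log\frac{p(A_{ij}|\Theta_{kl})}{p(A_{ij}|\Theta^*_{Z_iZ_j})},\qquad
\cE(\tau,\Theta)=\sum_{i<j}\sum_{k,l}\tau_{ik}\tau_{jl}\,\ell_{ij}(k,l),\\
I_Z=\sum_i\KL(\tau_i\|\pi_{Z_i}),\qquad
\cD=\sum_{a,b,k,l}R_{ak}R_{bl}\,(\Theta_{kl}/\rho-S_{ab})^2 .
\end{gather*}
Thus $\cE$ is the log-likelihood gained over the truth, $I_Z$ is the information that the plan carries beyond the true labels, and $\cD$ is the quadratic GW cost of $R$. The first lemma says that a unit of information buys at most about one unit of log-likelihood.

\begin{lemma}\label{lem:info}
For every $\lambda>1$ there are $c,C>0$ such that w.h.p., for all $\tau$ and all $\Theta\in\mathcal B_K$,
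\[
\cE(\tau,\Theta)\leq\lambda I_Z-c\,Nd\,\cD+C\log\log N .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:info}. \end{proof}

Our main result has no error term in its first assertion.

\begin{theorem}\label{th:above}
Let $\eps>1$ and $K\geq K^*$. W.h.p., every minimizer of \eqref{eq:problem} satisfies
\[
\widehat K(T,\Theta)=K^*.
\]
More precisely, there are a map $g$ from the nonempty clusters onto $[K^*]$, weights $w_k>0$ summing to one on each $g^{-1}(a)$, a row-stochastic $\sigma\in\R_+^{N\times K^*}$, and $\bar\Theta\in\mathcal B_{K^*}$ with distinct rows, such that for all nonempty clusters
\begin{equation}\label{eq:collapse}
\tau_{ik}=w_k\,\sigma_{i\,g(k)},\qquad\Theta_{kl}=\bar\Theta_{g(k)g(l)} .
\end{equation}
Moreover, for a constant $c>0$ and uniformly over the minimizers,
\begin{equation}\label{eq:rates}
\frac1N\sum_i(1-\sigma_{iZ_i})\leq e^{-cd},\qquad
\frac{\|\bar\Theta-\Theta^*\|_{\max}}{\rho}=O_P\big((Nd)^{-1/2}+e^{-cd}\big).
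\end{equation}
\end{theorem}
\begin{proof} See Appendices~\ref{app:loc}--\ref{app:collapse}. \end{proof}

\begin{remark}
By \eqref{eq:collapse}, the pair $(\sigma,\bar\Theta)$ has the same objective value as $(\tau,\Theta)$. Hence it solves \eqref{eq:problem} with $K^*$ clusters, and not knowing $K^*$ has no effect on the estimator. This is compatible with the observation in \cite{Q} that entropic plans are dense, because redundant columns become proportional and need not vanish.
\end{remark}

The main difficulty is that $\widehat K$ counts clusters of arbitrarily small mass. We first prove a bound on $\tau_{ik}/\alpha_k$ that does not depend on $\alpha_k$. In sparse graphs, this requires controlling the reaction of the neighbors of a node to its own assignment, in the presence of misclassified nodes. We then compare a minimizer with its merged version, through an inequality whose errors are all multiplicative.

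\subsubsection{At and below the critical temperature}

\begin{theorem}\label{th:below}
Let $K>K^*$. Assume either that $0<\eps<1$, or that $\eps=1$, $K^*\geq2$ and $d/\log N\to\infty$. Then w.h.p.\ every minimizer of \eqref{eq:problem} satisfies $\widehat K(T,\Theta)>K^*$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:below}. \end{proof}

In particular, if $K>K^*\geq2$ and $d/\log N\to\infty$, \emph{the effective order is consistent if and only if $\eps>1$.} The proof uses an analogue of Lindsay's gradient condition for mixtures \cite{Lindsay}. The failure at $\eps=1$ is a network version of Hartigan's phenomenon \cite{Hartigan}.

\subsection{Optimization and selection of $K$}

Problem \eqref{eq:problem} is not convex, so a local method could stop at an overfitted solution. The next result excludes this at a higher, but still constant, temperature. That temperature depends only on the parameter $\zeta$ of the search set.

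\begin{theorem}\label{th:fixed}
There is $\eps_0=\eps_0(\zeta)$ with the following property. For $\eps\geq\eps_0$ and $K\geq K^*$, there is a constant $\eta_0>0$ such that the conclusions of Theorem~\ref{th:above} hold w.h.p.\ for all fixed points satisfying $\cL_\eps\leq\min\cL_\eps+\eta_0\rho$.
\end{theorem}
\begin{proof} See Appendices~\ref{app:loc}--\ref{app:collapse}. \end{proof}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Tempered variational EM with $K$ clusters}
\begin{enumerate}
\item Set to zero the rows and columns of $A$ of degree larger than $2d$, and compute a best rank-$K$ approximation $\widehat P$ of the result. Let $\tau^{(0)}$ be the partition given by a constant-factor approximation of $K$-means on the rows of $\widehat P$ \cite{Kanungo}.
\item For $n=0,1,\dots$, using the original $A$:
\begin{enumerate}
\item compute from $\tau^{(n)}$ its average row $\alpha^{(n)}$, and $\Theta^{(n)}$ by \eqref{eq:M};
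\item update the rows $i=1,\dots,N$ in turn by \eqref{eq:E}, which gives $\tau^{(n+1)}$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

\begin{corollary}\label{cor:algo}
If $\eps\geq\eps_0$ and $K\geq K^*$, then w.h.p.\ every limit point of $(\tau^{(n)},\Theta^{(n)})$ satisfies the conclusions of Theorem~\ref{th:above}.
\end{corollary}
\begin{proof} See Appendix~\ref{app:algo}. \end{proof}

An iteration costs the same as one of ordinary variational EM. The algorithm has no merging or pruning step.

\section{Conclusion and perspectives}

The entropic term of variational inference is critical for model selection in SBMs: any larger constant multiple of it makes an overfitted solution collapse onto $K^*$ clusters. Several questions remain. Our results are asymptotic, for fixed $K$ and $\eps$, and do not identify the best temperature for a given sample size. We have not bounded the number of iterations of Algorithm~1 or determined the smallest $\eps_0$. The case $\eps=1$ is not treated when $K^*=1$ or $d=O(\log N)$. Degree-corrected and weighted models would be natural next steps.

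\appendix

\section{Proofs of consistency}

\subsection{Conventions and elementary facts}

We condition on labels with $N_a\geq\gamma N$ for all $a$, an event of high probability, and take $N$ large. Letters $a,b$ denote true classes and $k,l$ fitted clusters. Empty clusters are discarded. Constants $c,C>0$ may change from line to line and depend on $K,\gamma,\zeta,\eps$ and on fixed auxiliary parameters. Constants $c_\zeta,C_\zeta$ depend only on $\zeta$. For a vector indexed by the nodes, $\av{x}=N^{-1}\sum_ix_i$.

Theorems~\ref{th:above} and~\ref{th:fixed} are proved together, and we call their settings \emph{case M} (minimizers) and \emph{case F} (fixed points). For each graph we select one solution, a worst one for the assertion at hand. All quantities below are then random variables, and our estimates are uniform over solutions.

Up to an additive constant, $-N^2\cL_\eps/2$ equals $F=\cE-\eps I$. Set
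\[
h_{ik}=h_{ik}(\tau)=\sum_{j\neq i}\sum_l\tau_{jl}\ell_{ij}(k,l),\qquad \cZ_i=\sum_k\alpha_ke^{h_{ik}/\eps}.
\]
We often use Gibbs' inequality $\E_\nu f\leq\KL(\nu\|\nu')+\log\E_{\nu'}e^f$. At a fixed point, $\tau_{ik}=\alpha_ke^{h_{ik}/\eps}/\cZ_i$, and for every probability vector $\nu$,
\begin{equation}\label{eq:row}
\sum_k\nu_kh_{ik}-\eps\KL(\nu\|\alpha)\ \leq\ \sum_k\tau_{ik}h_{ik}-\eps\KL(\tau_i\|\alpha)=\eps\log\cZ_i .
\end{equation}

\paragraph{Bernoulli laws}
Let $\psi_\theta(t)=\log(1-\theta+\theta e^t)-\theta t$. For $\theta,\theta'\in[\zeta\rho,(1-\zeta)\rho]$ and $\beta=\logit\theta'-\logit\theta$, we have $|\beta|\asymp_\zeta|\theta'-\theta|/\rho$ and
\begin{equation}\label{eq:bern}
\log\frac{p(x|\theta')}{p(x|\theta)}=(x-\theta)\beta-\psi_\theta(\beta),\qquad
e^{-|t|}\leq\frac{2\psi_\theta(t)}{\theta(1-\theta)t^2}\leq e^{|t|}.
\end{equation}
Gibbs' inequality reads
\begin{equation}\label{eq:fenchel}
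t(x-\theta)\leq\kl(x,\theta)+\psi_\theta(t),\qquad x\in[0,1],\ t\in\R.
\end{equation}
If $m\hat\theta$ is binomial with parameters $(m,\theta)$, Chernoff's bound gives $\mathbb P(m\,\kl(\hat\theta,\theta)\geq x)\leq2e^{-x}$. Hence
\begin{equation}\label{eq:chernoff}
\E\,e^{t\,m\,\kl(\hat\theta,\theta)}\leq 2/(1-t),\qquad0<t<1.
\end{equation}

\paragraph{Degrees}
Let $\deg_{ib}$ be the number of neighbors of $i$ in class $b$, let $\deg_i=\sum_b\deg_{ib}$, and let $N_{ib}=N_b-\mathbf 1\{Z_i=b\}$. For $Z_i=a$, define
\[
\Gamma_i=\sum_b\Gamma_{ib},\qquad \Gamma_{ib}=N_{ib}\,\kl\Big(\frac{\deg_{ib}}{N_{ib}},\Theta^*_{ab}\Big),\qquad
y^0_{ib}=\frac{\deg_{ib}-N_{ib}\Theta^*_{ab}}{\sqrt{V_{ab}}},
\]
where $V_{ab}=N_b\Theta^*_{ab}(1-\Theta^*_{ab})\asymp d$. So $\Gamma_i$ is the largest log-likelihood ratio that node $i$ can reach with its own connection probabilities to the classes. By \eqref{eq:chernoff} and Markov's inequality, for fixed $t<1$, fixed $q>0$ and any deterministic $s=s_N\geq0$,
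\begin{equation}\label{eq:moments}
\av{e^{t\Gamma}}=O_P(1),\qquad\av{\deg^q}=O_P(d^q),\qquad\av{e^{s\deg}-1}=O_P\big(e^{(e^s-1)d}-1\big).
\end{equation}
We also have an \emph{empirical central limit theorem}: the empirical law of $(y^0_i)_{i:Z_i=a}$ converges weakly, in probability, to the standard Gaussian law on $\R^{K^*}$. Indeed, for a bounded Lipschitz test function, the expectation converges by the binomial central limit theorem. One edge changes the empirical average by $O(1/(N\sqrt d))$, so its variance is $O(1/N)$ by the Efron--Stein inequality.

\paragraph{Matching clusters with classes}
Set $D_{ka}=\sum_{b,l}R_{bl}(\Theta_{kl}/\rho-S_{ab})^2$, so that $\cD=\sum_{a,k}R_{ak}D_{ka}$. Choose $g(k)\in\arg\min_aD_{ka}$, and put
\[
\sigma_{ia}=\sum_{k:g(k)=a}\tau_{ik},\qquad\omega_i=1-\sigma_{iZ_i},\qquad\bar\omega=\av\omega,\qquad\cD'=\sum_{a,k:\,a\neq g(k)}R_{ak}D_{ka}.
\]
By the triangle inequality and A1,
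\begin{equation}\label{eq:sep}
\gamma^3\leq\sum_b\frac{N_b}N(S_{ab}-S_{g(k)b})^2\leq4D_{ka}\quad\text{for }a\neq g(k),\qquad\text{so}\quad\bar\omega\leq C\cD'\leq C\cD.
\end{equation}
Let $(\mathsf i,\mathsf k)$ have law $T$ and let $\mathsf a=Z_{\mathsf i}$. The chain rule and Fano's inequality give, for every $\eta>0$,
\begin{gather}
I(\tau)=I_Z+N\Ent(\mathsf a)-N\Ent(\mathsf a|\mathsf k),\label{eq:chain}\\
\Ent(\mathsf a|\mathsf k)\leq\Ent(\mathsf a|g(\mathsf k))\leq C\bar\omega\log(3/\bar\omega)\leq C(\eta d\,\cD+e^{-\eta d}),\label{eq:fano}
\end{gather}
where $C$ does not depend on $\eta$.

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

For refined labels $u=(a,k)$ and $u'=(b,l)$, put $\tau_{iu}=\tau_{ik}\mathbf 1\{Z_i=a\}$, $n_u=\sum_i\tau_{iu}$ and $\theta^*_{uu'}=\Theta^*_{ab}$. Define
\[
m_{uu'}=\sum_{i\neq j}\tau_{iu}\tau_{ju'},\qquad
\hat\theta_{uu'}=\frac{\sum_{i\neq j}\tau_{iu}\tau_{ju'}A_{ij}}{m_{uu'}},\qquad
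\cG(\tau)=\frac12\sum_{u,u'}m_{uu'}\,\kl(\hat\theta_{uu'},\theta^*_{uu'}).
\]
We first show that for every $\lambda>1$, w.h.p.,
\begin{equation}\label{eq:G}
\cG(\tau)\leq\lambda I_Z+C\log\log N\qquad\text{for all }\tau .
\end{equation}

Let $t=\lambda^{-1/3}$. Allow an additional void label, which does not contribute to $\cG$. For a deterministic labelling $z$, the variable $\cG(z)$ is a sum of a bounded number of independent terms as in \eqref{eq:chernoff}, so $\E e^{t\cG(z)}\leq C$. Consider the arrays $(\pi'_{ak})$ whose rows sum to at most one, the remainder being void, and whose entries are zero or integer powers of $t$ in $[tN^{-3},1]$. There are at most $(\log N)^C$ of them. By Markov's inequality, w.h.p.\ all of them satisfy
\begin{equation}\label{eq:grid}
\E_{z\sim\otimes_i\pi'_{Z_i}}\,e^{t\cG(z)}\leq(\log N)^{C+1}.
\end{equation}

Given $\tau$, choose $s_u\in[t,1]$ such that $\pi'_u=s_u\pi_u$ is a power of $t$ if $\pi_u\geq N^{-3}$, and take $s_u=\pi'_u=0$ otherwise. Let $\tau'_{iu}=s_u\tau_{iu}$, the remaining mass being void. Data processing gives $\sum_i\KL(\tau'_i\|\pi'_{Z_i})\leq I_Z$. The operation multiplies the nonnegative term $(u,u')$ of $\cG$ by $s_us_{u'}$. A deleted term has $m_{uu'}\leq1/N$ and $\kl\leq C\log N$. Therefore $\cG(\tau')\geq t^2\cG(\tau)-o(1)$.

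The map $(m,x)\mapsto m\,\kl(x/m,\theta)$ is convex, so $\cG(\tau')\leq\E_{z\sim\otimes_i\tau'_i}\cG(z)$. Gibbs' inequality and \eqref{eq:grid} give $t\cG(\tau')\leq I_Z+C\log\log N$. This proves \eqref{eq:G}.

Next, $\cE=\cG-\frac12\sum_{u,u'}m_{uu'}\kl(\hat\theta_{uu'},\Theta_{kl})$. From $\kl(x,\theta)\geq(\sqrt x-\sqrt\theta)^2$ we get
\[
\kl(\hat\theta_{uu'},\theta^*_{uu'})+\kl(\hat\theta_{uu'},\Theta_{kl})\geq\tfrac18\,\rho\,(\Theta_{kl}/\rho-S_{ab})^2 .
\]
Also $\sum_i\tau_{iu}\tau_{iu'}\leq\sqrt{n_un_{u'}}$, so $m_{uu'}\geq(n_un_{u'}-1)/2$. Hence, for $0<\eta\leq1$,
\begin{equation}\label{eq:EG}
\cE\leq(1+\eta)\,\cG-\frac\eta{32}Nd\,\cD+C .
\end{equation}
The lemma follows from \eqref{eq:G} and \eqref{eq:EG}. \qed

\subsection{A first localization}\label{app:loc}

\begin{lemma}\label{lem:loc}
In cases M and F there is $c_0\in(0,1]$ such that w.h.p.
\[
I_Z+Nd\,\cD+N\Ent(\mathsf a|g(\mathsf k))\leq C\Upsilon,\qquad\text{where }\Upsilon=Ne^{-c_0d}+\log\log N .
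\]
\end{lemma}

\begin{proof}
By \eqref{eq:fano} with $\eta=c_0$, it suffices to bound the first two terms. The true labels and parameters give the value $F=-\eps N\Ent(\mathsf a)$.

\emph{Case M.} Comparing with this value and using \eqref{eq:chain}, we get $\eps I_Z\leq\cE+\eps N\Ent(\mathsf a|\mathsf k)$. Apply Lemma~\ref{lem:info} with $\lambda\in(1,\eps)$, and \eqref{eq:fano} with $\eta=c_0$ small.

\emph{Case F.} Here $\cE\geq F\geq-CN-\eta_0Nd/2$, and $\cG\leq CN$ by \eqref{eq:G}. So \eqref{eq:EG} and \eqref{eq:sep} give $\bar\omega\leq C\eta_0$, which we may take as small as we wish.

We first use the optimality of $\Theta$ against $\Theta^g=(\Theta^*_{g(k)g(l)})_{k,l}$. Insert $S_{g(k)b}$ between $S_{g(k)g(l)}$ and $S_{ab}$. By \eqref{eq:sep} and $\av{\sigma_{\cdot a}}\leq2N_a/N$, we obtain $\sum R_{ak}R_{bl}(S_{g(k)g(l)}-S_{ab})^2\leq24\cD'$. Then \eqref{eq:bern} and \eqref{eq:fenchel} give $\cE(\tau,\Theta)\geq\cE(\tau,\Theta^g)\geq-\cG-C_\zeta Nd\,\cD'$. With \eqref{eq:EG},
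\begin{equation}\label{eq:F1}
Nd\,\cD\leq C_\zeta(\cG+Nd\,\cD')+C .
\end{equation}

We now use \eqref{eq:row} with $\nu=\pi^\circ_{Z_i}$, where $\pi_a^\circ$ is $\pi_a$ conditioned on $g^{-1}(a)$. We have $\pi^\circ_{ak}\leq(1+C\bar\omega)\pi_{ak}\leq2\pi_{ak}$. Since $\alpha_k\geq R_{ak}$, we also have $\KL(\pi_a^\circ\|\alpha)\leq\log(N/N_a)+C\bar\omega$. Summing over $i$ and using \eqref{eq:chain} and \eqref{eq:fano},
\begin{equation}\label{eq:F2}
\eps I_Z\leq\sum_{i,k}(\tau_{ik}-\pi^\circ_{Z_ik})h_{ik}+CN\bar\omega\log(3/\bar\omega).
\end{equation}
Write $\ell_{ij}(k,l)=(A_{ij}-\theta^*_{uu'})\beta_{uu'}-\psi_{\theta^*_{uu'}}(\beta_{uu'})$ as in \eqref{eq:bern}. The terms in $\psi$ contribute to the sum in \eqref{eq:F2} at most
\[
-c_\zeta Nd\,\cD'+C\bar\omega Nd\,\cD+C\sqrt{Nd\,\cD}.
\]
These three terms come respectively from the labels $(a,k)$ with $g(k)\neq a$, from those with $g(k)=a$, and from the missing diagonal, for which $\sum_i\tau_{iu}\tau_{iu'}\leq\sqrt{n_un_{u'}}$.

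For the centered terms, \eqref{eq:fenchel} gives, for $M\geq1$ and $|\beta|\leq C_\zeta$,
\[
|\beta|\,m_{uu'}|\hat\theta_{uu'}-\theta^*_{uu'}|\leq M\,m_{uu'}\kl(\hat\theta_{uu'},\theta^*_{uu'})+C_\zeta\,\rho\,m_{uu'}\beta^2/M .
\]
This applies directly to the part with $\tau_{ik}$. It applies to the part with $\pi^\circ$ after writing $\mathbf 1\{Z_i=a\}=\sum_{k'}\tau_{i(a,k')}$. Together these parts contribute at most $4M\cG+C_\zeta Nd\,\cD/M$.

Add a small multiple of \eqref{eq:F1} to \eqref{eq:F2}. Choose $M$ large in terms of $\zeta$, then $\eta_0$ and $c_0$ small, and use \eqref{eq:fano}. This gives $\eps I_Z+c_\zeta Nd\,\cD\leq C_\zeta\,\cG+C\Upsilon$. By \eqref{eq:G} with $\lambda=2$, the claim holds if $\eps_0>2C_\zeta$.
\end{proof}

\subsection{A bound valid for clusters of any mass}\label{app:env}

By passing to subsequences, we may assume that one of the following regimes holds for all $N$.

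\paragraph{Dense regime: $d\geq c_0^{-1}\log N$.}
Then $\Upsilon\leq2\log\log N$. W.h.p.\ $\max_i\deg_i\leq Cd$, and $\|A-\E A\|_{\rm op}\leq C\sqrt d$ by \cite[Theorem 5.2]{LR}, which gives this bound for independent edges with probabilities at most $d/N$ when $d\gtrsim\log N$. We set $\xi_i=\log\log N$.

\paragraph{Sparse regime: $d<c_0^{-1}\log N$.}
Let $\mu=e^{-c_1d}$, where $c_1\in(0,c_0/20]$ is fixed in the proof of Lemma~\ref{lem:X}. By Lemma~\ref{lem:loc}, $\max(\cD,\bar\omega,N^{-1/2})\leq\mu^{10}$. Call $k$ \emph{heavy} if $\alpha_k\geq\mu$, and \emph{light} otherwise. A heavy cluster has $R_{g(k)k}\geq\mu/2$, so
\begin{equation}\label{eq:heavy}
|\Theta_{kl}/\rho-S_{g(k)g(l)}|\leq2\mu^4\qquad\text{for heavy }k,l.
\end{equation}
Let $\cH_a$ be the set of heavy clusters with $g(k)=a$, let $\nu_a$ be $\alpha$ conditioned on $\cH_a$, and let $r_i=\sum_{k\notin\cH_{Z_i}}\tau_{ik}$. Then $\av r\leq C\mu$, $\|\nu_a-\pi_a\|_1\leq C\mu$ and $\KL(\nu_a\|\alpha)\leq C$. Define
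\[
B=\{i:r_i>\sqrt\mu\},\qquad B_0=\{i:\max_b|\deg_{ib}-N_b\Theta^*_{Z_ib}|>d^{5/6}\}.
\]
We have $|B|\leq C\sqrt\mu N$. Nodes outside $B_0$ satisfy $\deg_i\leq2d$ and $\Gamma_i\leq Cd^{2/3}$.

For a set of nodes $V$, let $X_i(V)$ count the neighbors $j$ of $i$ that belong to $V$ or have a neighbor in $V\setminus\{i\}$. Let $X_i=X_i(B\cup B_0)$, and let $\cN_i$ be the set of neighbors of $i$ not counted in $X_i$. We set $\xi_i=1+X_i+\deg_i/d$.

\begin{lemma}\label{lem:env}
In cases M and F, and in both regimes, there is $t\in(0,1)$ such that w.h.p., for all $i$ and $k$,
\begin{equation}\label{eq:env}
\tau_{ik}/\alpha_k\leq\Phi_i\,e^{-c\,d\,D_{kZ_i}},\qquad\text{where }\Phi_i=e^{t\Gamma_i+C\xi_i}.
\end{equation}
The constant $c$ does not depend on $c_1$.
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and let $a=Z_i$.

\emph{Step 1: a deterministic inequality.} For $\lambda>1$, any assignment $\tau'$ and any probability vectors $\nu'_b$ on the clusters,
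\begin{equation}\label{eq:node}
h_{ik}(\tau')\leq\lambda\Gamma_i+\lambda\sum_{j\neq i}\KL(\tau'_j\|\nu'_{Z_j})-c_{\lambda,\zeta}\,\rho\sum_{b,l}N_b\,\nu'_{bl}(\Theta_{kl}/\rho-S_{ab})^2 .
\end{equation}
To see this, set $f_b(x)=\sum_l\nu'_{bl}\big(p(x|\Theta_{kl})/p(x|\Theta^*_{ab})\big)^{1/\lambda}$, and let $\bar f_b$ be its mean under $p(\cdot|\Theta^*_{ab})$. For $Z_j=b$, Gibbs' inequality gives $\sum_l\tau'_{jl}\ell_{ij}(k,l)\leq\lambda\KL(\tau'_j\|\nu'_b)+\lambda\log f_b(A_{ij})$. Each $f_b/\bar f_b$ is a Bernoulli likelihood ratio, so $\sum_{j\neq i}\log(f_{Z_j}(A_{ij})/\bar f_{Z_j})\leq\Gamma_i$. Finally, apply the weighted arithmetic--geometric mean inequality at $x=0$, and with its quadratic remainder at $x=1$. This gives $\bar f_b\leq1-c_{\lambda,\zeta}\,\rho\sum_l\nu'_{bl}(\Theta_{kl}/\rho-S_{ab})^2$, and \eqref{eq:node} follows.

\emph{Step 2: dense regime.} Take $\tau'=\tau$, $\nu'=\pi$ and $\lambda\in(1,\eps)$. Lemma~\ref{lem:loc} gives $h_{ik}\leq\lambda\Gamma_i+C\Upsilon-cdD_{ka}$. Choose $k'$ with $R_{ak'}\geq\gamma/K$, so that $D_{k'a}\leq C\cD$. Since $|\ell_{ij}(k',l)|\leq C(A_{ij}+\rho)|\Theta_{k'l}/\rho-S_{aZ_j}|$, the Cauchy--Schwarz inequality gives $|h_{ik'}|\leq C\sqrt{NdD_{k'a}}\leq C\Upsilon$. Thus $\log\cZ_i\geq-C\Upsilon$, and \eqref{eq:env} holds with $t=\lambda/\eps$.

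\emph{Step 3: sparse regime, common bounds.} For $j\in\cN_i$, let $\tilde\tau_j$ be $\tau_j$ conditioned on $\cH_{Z_j}$. The reaction of the neighbors of $i$ is measured by
\[
\cK_i=\sum_{j\in\cN_i}\KL(\tilde\tau_j\|\nu_{Z_j}).
\]
Apply \eqref{eq:node} with $\nu'=\nu$, with $\tau'_j=\tilde\tau_j$ on $\cN_i$, and with $\tau'_j=\nu_{Z_j}$ elsewhere. The function $\ell_{ij}(k,l)$ is affine in $A_{ij}$, with slope $O(1)$ and intercept $O(\rho)$, and both depend on $j$ only through $Z_j$. Hence
\[
|h_{ik}(\tau)-h_{ik}(\tau')|\leq C(X_i+\sqrt\mu\deg_i)+C\rho(N\mu+\deg_i+1)\leq C\xi_i .
\]
Replacing $\nu$ by $\pi$ in the last term of \eqref{eq:node} costs $Cd\mu$. Therefore
\begin{equation}\label{eq:upper}
h_{ik}\leq\lambda(\Gamma_i+\cK_i)-c_{\lambda,\zeta}\,dD_{ka}+C\xi_i .
\end{equation}
By \eqref{eq:heavy}, any assignment $\tau'$, with $r'$ defined like $r$, satisfies
\begin{equation}\label{eq:pair}
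\Big|\sum_{l,l'}\tau'_{jl}\tau'_{j'l'}\ell_{jj'}(l,l')\Big|\leq C(A_{jj'}+\rho)(r'_j+r'_{j'}+\mu).
\end{equation}
In particular, \eqref{eq:row} with $\nu=\nu_a$ gives
\begin{equation}\label{eq:lower}
\eps\log\cZ_i\geq-C\xi_i .
\end{equation}

\emph{Step 4: sparse regime, case M.} We improve \eqref{eq:lower} by resetting $i$ together with its neighbors. Let $\tau''_j=\nu_{Z_j}$ on $\cN_i\cup\{i\}$ and $\tau''_j=\tau_j$ elsewhere. Keep $\alpha$ and $\Theta$ fixed, and write $F_\alpha(\tau')=\cE(\tau',\Theta)-\eps\sum_j\KL(\tau'_j\|\alpha)$. Then $F_\alpha(\tau'')\leq F(\tau'',\Theta)\leq F_\alpha(\tau)$. Three kinds of terms differ.
\begin{itemize}
\item The terms involving node $i$ sum to $\eps\log\cZ_i$ in $F_\alpha(\tau)$. By \eqref{eq:pair}, they sum to at least $-C\xi_i$ in $F_\alpha(\tau'')$.
\item A node $j\in\cN_i$ has degree at most $2d$. It lies outside $B$, as do its neighbors other than $i$. By \eqref{eq:pair}, the pairs $\{j,j'\}$ with $j'\neq i$ have total absolute contribution at most $Cd\sqrt\mu$, in both assignments.
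\item For $j\in\cN_i$, we have $\KL(\tau_j\|\alpha)\geq(1-r_j)\KL(\tilde\tau_j\|\alpha)-\Ent(r_j,1-r_j)$, and
\[
\KL(\tilde\tau_j\|\alpha)=\KL(\tilde\tau_j\|\nu_{Z_j})+\KL(\nu_{Z_j}\|\alpha)\leq\log(1/\mu).
\]
So the reset lowers $\KL(\tau_j\|\alpha)$ by at least $\KL(\tilde\tau_j\|\nu_{Z_j})-Cd\sqrt\mu$.
\end{itemize}
Since $d\sqrt\mu\deg_i\leq\xi_i$, we obtain $\eps\log\cZ_i\geq\eps\cK_i-C\xi_i$. Subtract this from \eqref{eq:upper} with $\lambda\in(1,\eps)$. The coefficient of $\cK_i$ is negative, so \eqref{eq:env} holds with $t=\lambda/\eps$.

\emph{Step 5: sparse regime, case F.} Let $j\in\cN_i$, $b=Z_j$ and $l\in\cH_b$. By \eqref{eq:pair},
\[
h_{jl}=\sum_{k'}\tau_{ik'}\log(\Theta_{k'l}/\Theta^*_{ab})+O(d\sqrt\mu),
\]
and $\tilde\tau_{jl}\propto\nu_{bl}e^{h_{jl}/\eps}$. The relative entropy of a bounded exponential tilt is at most a constant times the mean square of the exponent. Hence
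\[
\KL(\tilde\tau_j\|\nu_b)\leq C_\zeta\eps^{-2}\sum_{k',l}\tau_{ik'}\pi_{bl}(\Theta_{k'l}/\rho-S_{ab})^2+Cd\sqrt\mu .
\]
By \eqref{eq:fenchel} with $t=1$, $\deg_{ib}\leq\Gamma_{ib}+2N_b\rho$. With $\bar D_i=\sum_{k'}\tau_{ik'}D_{k'a}$, it follows that
\[
\cK_i\leq C_\zeta\eps^{-2}(\Gamma_i+d\bar D_i)+C\xi_i .
\]
On the other hand, $\sum_{k'}\tau_{ik'}h_{ik'}\geq\eps\log\cZ_i\geq-C\xi_i$. So \eqref{eq:upper} with $\lambda=2$ gives $d\bar D_i\leq C_\zeta(\Gamma_i+\cK_i)+C\xi_i$. If $\eps_0(\zeta)$ is large, these two bounds imply $\cK_i\leq\Gamma_i+C\xi_i$. Then \eqref{eq:upper} and \eqref{eq:lower} give \eqref{eq:env} with $t=4/\eps<1$.
\end{proof}

The variables $X_i$ depend on the solution through $B$. We control them by a core argument in the spirit of \cite{AK,CO}.

\begin{lemma}\label{lem:X}
In the sparse regime, if $c_1$ is small enough, then for every fixed $q>0$, w.h.p.\ $\av{e^{qX}-1}\leq e^{-cd^{2/3}}$.
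\end{lemma}

\begin{proof}
The following properties hold w.h.p.
\begin{enumerate}
\item[(G1)] Every set of $n\leq N/d^4$ nodes spans at most $3n/2$ edges. Indeed, the failure probability is at most $\sum_n(eN/n)^n(n\rho)^{3n/2}\leq\sum_{n\geq1}(e/\sqrt d)^n$.
\item[(G2)] All degrees are at most $\log^2N$, and every set of $n\leq10$ nodes spans at most $n$ edges. The second assertion fails with probability $O(d^{11}/N)$.
\end{enumerate}

\emph{Step 1: the set $B_0$.} For $s\in\{1,2\}$, let $\Sigma_{is}$ be the number of nodes at distance exactly $s$ from $i$, and let $M_{is}$ count those in $B_0$. Under (G2), two nodes have at most two common neighbors, so $X_i(B_0)\leq3(M_{i1}+M_{i2})$. Also under (G2), a node at distance $s$ from $i$ has at most two neighbors in the ball of radius $s$ around $i$, and this ball has at most $2\log^4N$ nodes.

Reveal all pairs incident to a node at distance less than $s$ from $i$. This determines the ball, while the pairs joining its boundary to its complement remain independent. Suppose the ball has at most $2\log^4N$ nodes. For a boundary node $j$, consider the event that for some $b$, its number of neighbors of class $b$ outside the ball differs from $N_b\Theta^*_{Z_jb}$ by more than $d^{5/6}-2$. These events are independent, and by Bernstein's inequality they have probability at most $p_0=e^{-cd^{2/3}}$. Under (G2), the event occurs whenever $j\in B_0$. Hence
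\[
\E\big[p_0^{-M_{is}/2}\,\mathbf 1_{\rm(G2)}\big]\leq\E\exp(\sqrt{p_0}\,\Sigma_{is})\leq2 .
\]
The last bound holds because $\sqrt{p_0}\leq d^{-3}$, and $\Sigma_{is}$ is dominated by generation $s$ of a branching process with binomial $(N,\rho)$ offspring. By the Cauchy--Schwarz and Markov inequalities, $\av{\exp(cd^{2/3}X(B_0))}=O_P(1)$ for some $c>0$. As $X_i(B_0)$ is an integer, w.h.p.
\begin{equation}\label{eq:B0}
\av{e^{qX(B_0)}-1}\leq e^{-cd^{2/3}},\qquad|B_1|\leq Ne^{-cd^{4/3}},\quad\text{where }B_1=\{i:X_i(B_0)>d^{2/3}\}.
\end{equation}

\emph{Step 2: the set $B'=B\setminus B_0$.} Take $c_1\leq c\gamma^3/4$, where $c$ is the constant in \eqref{eq:env}. If $i\notin B_0$ and $X_i\leq2d^{2/3}$, then \eqref{eq:env} and \eqref{eq:sep} give $r_i\leq e^{Cd^{2/3}}(K+1)\mu\leq\sqrt\mu$. So every $i\in B'\setminus B_1$ has $X_i(B')>d^{2/3}$.

Let $V$ consist of $B'$ and of the nodes with at least two neighbors in $B'$. Let $m$ count the edges inside $V$ that meet $B'$. Then $\sum_{i\in B'}X_i(B')\leq2m$ and $|V|\leq|B'|+m/2$. By Cauchy--Schwarz, a set of $xN$ nodes has at most $N\sqrt{x\av{\deg^2}}$ neighbors. Thus $|V|=O_P(Nd\mu^{1/4})$, and (G1) applies to $V$. It gives $m\leq\frac32(|B'|+m/2)$, that is, $m\leq6|B'|$. Therefore $d^{2/3}(|B'|-|B_1|)\leq12|B'|$, and $|B'|\leq2|B_1|$.

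Using the bound on neighborhoods twice, the set $B''$ of nodes within distance two of $B'$ has at most $Ne^{-cd^{4/3}}$ elements. Outside $B''$ we have $X_i=X_i(B_0)$. On $B''$ we use $X_i\leq\deg_i$ and $\av{\mathbf 1_{B''}e^{q\deg}}\leq e^{-cd^{4/3}}O_P(e^{Cd})$, which follows from \eqref{eq:moments}. Together with \eqref{eq:B0}, this proves the lemma.
\end{proof}

By \eqref{eq:moments}, Lemma~\ref{lem:X} and H\"older's inequality, there is $s>1$ such that $\av{\Phi^s}$ is $O_P(1)$ in the sparse regime and $O_P((\log N)^C)$ in the dense regime. In both, $\log\av\Phi=o_P(d)$ and $\max_i\Phi_i=o_P(N)$. Averaging \eqref{eq:env} over $i$ gives $1\leq\av\Phi e^{-cdD_{kg(k)}}$. Summing it over the clusters with $g(k)\neq Z_i$ gives $\omega_i\leq\Phi_ie^{-cd}$. Hence, with $n_k=N\alpha_k$,
\begin{equation}\label{eq:conseq}
\max_kD_{kg(k)}=o_P(1),\qquad\bar\omega\leq e^{-cd}\ \text{w.h.p.},\qquad\sum_i\tau_{ik}\tau_{il}\leq o_P(1)\,n_kn_l .
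\end{equation}

\subsection{Exact collapse (Theorems~\ref{th:above} and~\ref{th:fixed})}\label{app:collapse}

Define
\[
\bar\Theta_{ab}=\frac{\sum_{i\neq j}\sigma_{ia}\sigma_{jb}A_{ij}}{\sum_{i\neq j}\sigma_{ia}\sigma_{jb}},\qquad
Y^a_{ib}=\sum_{j\neq i}\sigma_{jb}(A_{ij}-\bar\Theta_{ab}).
\]
Let $\E_a$ be the average over nodes with weights proportional to $\sigma_{ia}$. Then $\E_aY^a=0$ exactly. Replacing $\sigma$ by the true labels changes the numerator of $\bar\Theta_{ab}$ by at most $2N\sqrt{\bar\omega\av{\deg^2}}$ and its denominator by at most $2N^2\bar\omega$. So, whenever $\bar\omega=o_P(1)$,
\begin{equation}\label{eq:bar}
\|\bar\Theta-\Theta^*\|_{\max}=\rho\,O_P\big((Nd)^{-1/2}+\sqrt{\bar\omega}\big).
\end{equation}
With \eqref{eq:conseq}, this proves \eqref{eq:rates} and gives $N\|\bar\Theta-\Theta^*\|_{\max}=O_P(1)$. It also shows that w.h.p.\ $g$ is onto, $\bar\Theta\in\mathcal B_{K^*}$, and $\bar\Theta$ has distinct rows. It remains to prove \eqref{eq:collapse}.

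Writing $a=g(k)$ and $b=g(l)$, set
\begin{gather*}
w_k=\frac{\alpha_k}{\av{\sigma_{\cdot a}}},\qquad\tau^0_{ik}=w_k\sigma_{ia},\qquad v_{ik}=\tau_{ik}-\tau^0_{ik},\qquad\beta_{kl}=\logit\Theta_{kl}-\logit\bar\Theta_{ab},\\
J=I(\tau)-I(\sigma)=\sum_{i,k}\tau_{ik}\log\frac{\tau_{ik}}{\tau^0_{ik}},\qquad
G=\frac12\sum_{k,l}n_kn_l\,\psi_{\bar\Theta_{ab}}(\beta_{kl}).
\end{gather*}
Both $J$ and $G$ are nonnegative, and \eqref{eq:collapse} is equivalent to $J=G=0$. Note that $\sum_iv_{ik}=0$, that $\sum_{k\in g^{-1}(a)}v_{ik}=0$, and that $G\asymp Nd\sum_{k,l}w_kw_l\beta_{kl}^2$. We have
\begin{equation}\label{eq:apriori}
J\leq C\Upsilon,\qquad G=O_P(\Upsilon),\qquad\max_k\sum_lw_l\beta_{kl}^2=o_P(1).
\end{equation}
For the first bound, $J/N$ is the mutual information of $\mathsf i$ and $\mathsf k$ given $g(\mathsf k)$, so $J\leq I_Z+N\Ent(\mathsf a|g(\mathsf k))$ and Lemma~\ref{lem:loc} applies. The other two follow from $\sum_l\alpha_l(\Theta_{kl}/\rho-S_{g(k)g(l)})^2\leq D_{kg(k)}+\bar\omega$, together with Lemma~\ref{lem:loc}, \eqref{eq:conseq} and \eqref{eq:bar}.

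Expand $\tau=\tau^0+v$ and use \eqref{eq:bern} with $\theta=\bar\Theta_{ab}$. The centered term of order zero in $v$ vanishes by the definition of $\bar\Theta$. By the last bound in \eqref{eq:conseq},
\begin{equation}\label{eq:expand}
\cE(\tau,\Theta)-\cE(\sigma,\bar\Theta)=L+\tfrac12Q-(1-o_P(1))\,G,
\end{equation}
where
\[
L=\sum_{k,l}w_l\beta_{kl}\sum_iv_{ik}Y^{g(k)}_{i\,g(l)},\qquad
Q=\sum_{k,l}\beta_{kl}\sum_{i\neq j}v_{ik}v_{jl}\big(A_{ij}-\bar\Theta_{g(k)g(l)}\big).
\]

\begin{lemma}\label{lem:L}
For every fixed $\lambda>1$, $L\leq\lambda J+(1+o_P(1))\,G/\lambda$.
\end{lemma}

\begin{proof}
Choose a deterministic $\delta=\delta_N\to0$ such that $\delta\sqrt d\to\infty$ and w.h.p.\ $\max_k\sum_lw_l\beta_{kl}^2\leq\delta^4$.

\emph{Step 1: a Laplace transform.} Fix $a$. Let $y_{ib}=Y^a_{ib}/\sqrt{V_{ab}}$ and $\Lambda(x)=\log\E_ae^{x\cdot y}$. We claim that
\begin{equation}\label{eq:laplace}
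\Lambda(x)\leq(1+o_P(1))\,|x|^2/2\qquad\text{uniformly on }|x|\leq\delta\sqrt d .
\end{equation}
We have $|Y^a_{ib}|\leq\deg_i+d$. So the nodes with $Z_i\neq a$ contribute at most $\sqrt{\bar\omega}\,O_P(e^{C\delta d})=o_P(1)$ to $\E_ae^{x\cdot y}$. If $Z_i=a$, then
\[
|y_i-y_i^0|\leq C\big((A\omega)_i+O_P(1)\big)/\sqrt d .
\]
Here $(A\omega)_i\leq N\bar\omega\leq1$ in the dense regime, and $(A\omega)_i\leq X_i+\sqrt\mu\deg_i$ in the sparse regime. In both, $\av{e^{qA\omega}}=O_P(1)$ for every fixed $q$. For fixed $t\in(0,1)$, \eqref{eq:fenchel} and \eqref{eq:bern} give $x\cdot y_i^0\leq t\Gamma_i+(1+o(1))|x|^2/(2t)$. By H\"older's inequality and \eqref{eq:moments}, uniformly on $|x|\leq\delta\sqrt d$,
\begin{equation}\label{eq:laplace2}
\Lambda(x)\leq(1+o(1))\frac{|x|^2}{2t}+O_P(1).
\end{equation}
Thus all exponential moments of $y$ under $\E_a$ are bounded in probability, while its law converges to the standard Gaussian. It follows that $\nabla^2\Lambda$ converges in probability to the identity, uniformly on each ball $|x|\leq M$. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$ exactly, \eqref{eq:laplace} holds on these balls. Outside them, use \eqref{eq:laplace2} with $t$ close to one and then $M$ large.

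\emph{Step 2: Gibbs' inequality.} Let $\bar\beta_{kb}=\sum_{l\in g^{-1}(b)}w_l\beta_{kl}$ and $t_{kb}=\bar\beta_{kb}-\sum_{k'\in g^{-1}(g(k))}w_{k'}\bar\beta_{k'b}$. Then $|t_{kb}|\leq2\delta^2$. The centering properties of $v$ and $Y$ give $L=\sum_{k,i}\tau_{ik}\;t_k\cdot Y_i^{g(k)}$. For each $k$, apply Gibbs' inequality to the law $\tau_{\cdot k}/n_k$ on the nodes, with reference $\E_{g(k)}$. By \eqref{eq:laplace} and $n_k=(1+o(1))w_kN_{g(k)}$,
\[
L\leq\lambda J+\frac{1+o_P(1)}{2\lambda}\,\mathcal T(\beta)^2,\qquad\text{where }\mathcal T(\beta)^2=\sum_{a,b}N_aV_{ab}\sum_{k\in g^{-1}(a)}w_kt_{kb}^2 .
\]

\emph{Step 3: $\mathcal T(\beta)^2\leq(2+o_P(1))G$.} The map $\mathcal T$ is a seminorm on symmetric matrices. Put $\|\beta\|_*^2=\sum_{k,l}N_{g(k)}V_{g(k)g(l)}w_kw_l\beta_{kl}^2$. On $g^{-1}(a)\times g^{-1}(b)$, the functions $(k,l)\mapsto t_{kb}$ and $(k,l)\mapsto t_{la}$ are the projections of $\beta$ on two orthogonal subspaces of $L^2(w\otimes w)$. Since $N_aV_{ab}$ is symmetric in $(a,b)$, every symmetric matrix satisfies $2\mathcal T(\beta)^2\leq\|\beta\|_*^2$.

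Write $\beta=\beta'+\beta''$, where $\beta'$ keeps the entries of modulus at most $\delta$. By \eqref{eq:bern}, $\|\beta'\|_*^2\leq(4+o_P(1))G$. In each row, the support of $\beta''$ has $w$-mass at most $\delta^2$. So Cauchy--Schwarz gives $\mathcal T(\beta'')\leq\delta\|\beta''\|_*\leq C\delta\sqrt G$. The triangle inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:Q}
$|Q|\leq o_P(1)\,(J+G)$.
\end{lemma}

\begin{proof}
Let $\phi_{ik}=\tau_{ik}\log(\tau_{ik}/\tau^0_{ik})-v_{ik}\geq0$, so that $\sum_{i,k}\phi_{ik}=J$. Taylor's formula and Young's inequality give, for $y\geq0$ and $\eta>0$,
\begin{equation}\label{eq:young}
v_{ik}^2\leq2\max(\tau_{ik},\tau^0_{ik})\,\phi_{ik},\qquad y|v_{ik}|\leq\eta\phi_{ik}+\tau^0_{ik}\,y^2e^{y/\eta}/\eta .
\end{equation}
We bound the term $(k,l)$ of $Q$. Write $a=g(k)$, $b=g(l)$ and $\beta=\beta_{kl}$, and recall that $|\beta|\leq C$ and $Nd\,w_kw_l\beta^2\leq CG$.

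\emph{Dense regime.} Call $v_{ik}$ high if $\tau_{ik}>N^{1/8}\tau^0_{ik}$, and low otherwise. By \eqref{eq:young}, the low part of $v_{\cdot k}$ has the form $(\sqrt{\sigma_{ia}}\,x_i)_i$ with $|x|^2\leq2N^{1/8}w_kJ$. The matrix with zero diagonal and entries $\sqrt{\sigma_{ia}\sigma_{jb}}(A_{ij}-\bar\Theta_{ab})$ has operator norm at most
\[
\|A-\E A\|_{\rm op}+Cd\sqrt{\bar\omega}+N\|\bar\Theta-\Theta^*\|_{\max}=O_P(\sqrt d).
\]
So the pairs of low entries contribute $O_P(N^{1/8}\sqrt{G/N})\,J$, which is $o_P(1)J$ by \eqref{eq:apriori}.

A high entry satisfies $\phi_{ik}\geq c\,\tau_{ik}\log N$. So the high part of $v_{\cdot k}$ has $\ell^1$ norm at most $\min(n_k,m_N)$, where $m_N=C\Upsilon/\log N\to0$. For each $i$, \eqref{eq:young} with $\eta=m_N^{-1/2}$ gives
\[
|\beta|\sum_{j\neq i}|A_{ij}-\bar\Theta_{ab}|\,|v_{jl}|\leq m_N^{-1/2}J+Cm_N^{1/2}\,d\,w_l\beta^2 .
\]
Hence the pairs in which $v_{ik}$ is high contribute at most $C\sqrt{m_N}(J+G)$ in absolute value. The same holds when $v_{jl}$ is high.

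\emph{Sparse regime.} Since $\sum_iv_{ik}=0$, the part with $\bar\Theta_{ab}$ has modulus $|\beta|\bar\Theta_{ab}|\sum_iv_{ik}v_{il}|\leq C\rho J$, and $\rho\to0$. It remains to bound $Q'=|\beta|\sum_{i,j}A_{ij}|v_{ik}v_{jl}|$. Fix $\eta>0$.

If $k$ and $l$ are heavy, then $|\beta|=O_P(\mu^4)$ by \eqref{eq:heavy} and \eqref{eq:bar}, and $Nd\mu^2\beta^2\leq CG$. Separating the nodes according to whether $|\beta|\deg_i\leq\eta$, we get
\[
Q'\leq\frac12\sum_i|\beta|\deg_i(v_{ik}^2+v_{il}^2)\leq2\eta J+\eta^{-2}|\beta|^3N\av{\deg^3}\leq2\eta J+O_P(d^2\mu^2)\,G .
\]

Otherwise we may assume that $k$ is light. Then $|v_{ik}|\leq\min(1,\,r_i+C\mu,\,w_k\Phi_i)$, so
\[
U_j:=\sum_iA_{ij}|v_{ik}|\leq\bar U_j:=X_j+2\sqrt\mu\deg_j .
\]
Let $\Psi_j=\bar U_je^{C\bar U_j/\eta}$. By \eqref{eq:young} with $y=|\beta|U_j$,
\[
Q'\leq\eta J+\eta^{-1}w_l\beta^2\sum_jU_j\Psi_j\leq\eta J+\frac{CG}{\eta Nd}\sum_{i,j}A_{ij}\Phi_i\Psi_j .
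\]
By Lemma~\ref{lem:X} and \eqref{eq:moments}, $\av{\Psi^q}=O_P(e^{-cd^{2/3}})$ for every fixed $q\geq1$. Take $s'\in(1,s)$, with conjugate exponent $q$. H\"older's inequality and \eqref{eq:moments} give
\[
\frac1N\sum_{i,j}A_{ij}\Phi_i\Psi_j\leq\av{\deg\,\Phi^{s'}}^{1/s'}\av{\deg\,\Psi^q}^{1/q}=O_P\big(d\,e^{-cd^{2/3}}\big).
\]
In both situations $Q'\leq2\eta J+o_P(1)G$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:above}]
The pair $(\sigma,\bar\Theta)$, padded with empty clusters, is feasible. So \eqref{eq:expand} gives
\[
\eps J+(1-o_P(1))\,G\leq L+Q/2.
\]
Take $\lambda\in(1,\eps)$. By Lemmas~\ref{lem:L} and~\ref{lem:Q},
\[
(\eps-\lambda-o_P(1))\,J+(1-1/\lambda-o_P(1))\,G\leq0 .
\]
Hence $J=G=0$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
The optimality of $\Theta$ against $(\bar\Theta_{g(k)g(l)})_{k,l}$ and \eqref{eq:expand} give $(1-o_P(1))G\leq L+Q/2$. Summing \eqref{eq:row} with $\nu=\tau^0_i$, and using the centering properties of $v$ and \eqref{eq:conseq},
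\[
\eps J\leq\sum_{i,k}v_{ik}h_{ik}=L+Q+\sum_{k,l}\psi_{\bar\Theta_{g(k)g(l)}}(\beta_{kl})\sum_iv_{ik}\tau_{il}\leq L+Q+o_P(1)\,G .
\]
Add the two inequalities, and apply Lemma~\ref{lem:L} with $\lambda=3$ and Lemma~\ref{lem:Q}. We get
\[
(\eps-6-o_P(1))\,J+(1/3-o_P(1))\,G\leq0.
\]
Taking $\eps_0>6$, we conclude that $J=G=0$ w.h.p. The other conditions on $\eps_0$, in Lemmas~\ref{lem:loc} and~\ref{lem:env}, involve only $\zeta$.
\end{proof}

\section{Overfitting (Theorem~\ref{th:below})}\label{app:below}

We work on the event that some minimizer has $\widehat K\leq K^*$, and show that its probability vanishes. Merging identical clusters preserves $\cE$ and does not increase $I$. So some minimizer has at most $K^*$ nonempty clusters. It satisfies $\cE\geq F\geq-CN$, so Lemma~\ref{lem:info} and \eqref{eq:sep} give $\bar\omega\leq C/d$. Thus $g$ is a bijection and, after relabelling, $\tau=\sigma$. By \eqref{eq:bar} and \eqref{eq:M}, $\Theta=\bar\Theta=\Theta^*+o_P(\rho)$.

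\paragraph{A necessary condition}
Since $K>K^*$, one cluster is free. Fix a class $a$ and a small vector $t\in\R^{K^*}$. Give the free cluster the connection probabilities with logits $\logit\bar\Theta_{ab}+t_b$, which is allowed by A2. Set
\[
f_i(t)=\exp\Big(\frac1\eps\sum_b\Big[t_bY^a_{ib}-\psi_{\bar\Theta_{ab}}(t_b)\sum_{j\neq i}\sigma_{jb}\Big]\Big),\qquad\bar f(t)=\E_af(t).
\]
For each $i$, move the mass $s\,\sigma_{ia}f_i$ from cluster $a$ to the free cluster. As $s\downarrow0$, the change in $\cE$ is $s\eps\sum_i\sigma_{ia}f_i\log f_i+O(s^2)$. The change in $I$ is
\[
\sum_i\sigma_{ia}\,\kl(sf_i,s\bar f)=s\sum_i\sigma_{ia}f_i\log(f_i/\bar f)+O(s^2).
\]
So the derivative of $F$ at $s=0$ is $\eps\bar f\log\bar f\,\sum_i\sigma_{ia}$, and optimality forces
\begin{equation}\label{eq:KKT}
\bar f(t)\leq1\qquad\text{for all }|t|\leq c.
\end{equation}

\paragraph{The case $\eps<1$}
Let $V=\sum_bV_{ab}$ and $t=V^{-1/2}\mathbf 1_{K^*}$. Let $y_i=(\deg_i-\sum_bN_b\Theta^*_{ab})/\sqrt V$. Since the rows of $\sigma$ sum to one, we have, uniformly in $i$,
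\[
\eps\log f_i(\pm t)=\pm(y_i+m)-\tfrac12+o_P(1),
\]
where $m$ does not depend on $i$. The law of $y$ under $\E_a$ converges to the standard Gaussian, because $\bar\omega\to0$. The shift $m$ cancels in the product $\bar f(t)\bar f(-t)$. Truncating the exponentials, we obtain
\[
\bar f(t)\,\bar f(-t)\geq\exp(\eps^{-2}-\eps^{-1})-o_P(1).
\]
The right-hand side exceeds one w.h.p., which contradicts \eqref{eq:KKT}.

\paragraph{The case $\eps=1$}
As $d/\log N\to\infty$, w.h.p.\ $\max_{i,b}|\deg_{ib}-N_b\Theta^*_{Z_ib}|=o(d)$, and $W=A-\E A$ satisfies $\|W\|_{\rm op}\leq C\sqrt d$. For $a'\neq Z_i$, A1 then gives $h_{ia'}-h_{iZ_i}\leq-cd+C(A\omega)_i$. Also $(A\omega)_i\leq|(W\omega)_i|+C$. Distinguishing whether $|(W\omega)_i|$ is below a small multiple of $d$, we deduce from \eqref{eq:E} that
\[
\omega_i\leq e^{-cd}+C|(W\omega)_i|/d .
\]
Hence $|\omega|\leq\sqrt Ne^{-cd}+C|\omega|/\sqrt d$ in Euclidean norm, and $\sum_i\omega_i\leq e^{-cd}$ with a smaller $c$.

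Fix $b\neq a$ and $x>0$. Let $t(x)$ have the single nonzero coordinate $t_b=x/\sqrt{V_{ab}}$. Since $f_i\leq e^{C\sqrt d}$, replacing $\sigma$ by the true labels changes $\log\bar f$ by $o(1/N)$. The variables $y_i=y^0_{ib}$ with $Z_i=a$ are i.i.d.\ standardized binomials. Let $\bar y$ be their mean, let $\theta=\Theta^*_{ab}$, and let $\hat\theta$ be the edge density between classes $a$ and $b$. Then
\[
\log\bar f(t(x))=\log\Big(\frac1{N_a}\sum_{i:Z_i=a}e^{xy_i-N_b\psi_\theta(t_b)}\Big)-x\bar y-N_b\big(\psi_{\hat\theta}(t_b)-\psi_\theta(t_b)\big)+o(1/N).
\]
We have $|\partial_\theta\psi_\theta(t_b)|\leq Ct_b^2$ and $\hat\theta-\theta=O_P(\sqrt\rho/N)$. So the third term is $O_P((Nd)^{-1/2})$. The exponentials have mean one and bounded moments of every order. Therefore
\[
\sqrt{N_a}\,\log\bar f(t(x))=\frac1{\sqrt{N_a}}\sum_{i:Z_i=a}\big(e^{xy_i-N_b\psi_\theta(t_b)}-1-xy_i\big)+o_P(1).
\]
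By Lyapunov's theorem, these sums converge jointly, for finitely many values of $x$, to a centered Gaussian vector with covariance $e^{xx'}-1-xx'$. Take $x=M,2M,\dots,nM$. As $M\to\infty$, the correlations between distinct coordinates tend to zero. So the upper limit of the probability that \eqref{eq:KKT} holds is at most $2^{-n}$, for every $n$. \qed

\section{Analysis of the algorithm (Corollary~\ref{cor:algo})}\label{app:algo}

\paragraph{Initialization}
This step is standard; see \cite{LR,LWY}. Let $P=(\Theta^*_{Z_iZ_j})_{i,j}$ and let $A'$ be the trimmed matrix. We use \cite[Theorem 1.1]{LLV}: if the largest edge probability is $d_0/N$, then w.h.p., removing edges incident to any set of at most $10N/d_0$ nodes leaves a matrix within $C(\sqrt{d_0}+\sqrt{d'})$ of $\E A$ in operator norm, where $d'$ is the remaining maximal degree. By Chernoff's and Markov's inequalities, w.h.p.\ at most $10N/d$ nodes are trimmed. Hence $\|A'-P\|_{\rm op}\leq C\sqrt d$.

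The matrix $P$ has at most $K$ distinct rows, and so rank at most $K$. It follows that $\|\widehat P-P\|_F^2\leq Cd$, and that the matrix $\widetilde P$ of assigned $K$-means centers satisfies $\|\widetilde P-P\|_F^2\leq Cd$. Distinct rows of $P$ are at squared distance at least $\gamma^3d^2/N$. So the map $g_0$ sending each center to the class of the nearest row of $P$ mislabels at most $CN/d$ nodes.

With $\Theta_{kl}=\Theta^*_{g_0(k)g_0(l)}$, only pairs meeting these nodes contribute to $\cE$. By Cauchy--Schwarz and \eqref{eq:moments}, $\cE(\tau^{(0)},\Theta)\geq-O_P(N\sqrt d)$. Since $I\leq N\log K$, we get $F(\tau^{(0)},\Theta^{(0)})\geq-O_P(N\sqrt d)$, while $\max F\leq CN$ by Lemma~\ref{lem:info}. Therefore
\[
\cL_\eps(\tau^{(0)},\Theta^{(0)})\leq\min\cL_\eps+o_P(\rho).
\]

\paragraph{Limit points}
No update decreases $\cE(\tau,\Theta)-\eps\sum_i\KL(\tau_i\|\alpha)$. This quantity is bounded above and equals $F$ after step 2(a). Updating row $i$ increases it by $\eps\KL(\tau_i^{\rm old}\|\tau_i^{\rm new})$. By Pinsker's inequality, the changes made during a sweep tend to zero. The update \eqref{eq:E} is continuous in $(\tau,\alpha,\Theta)$, and the optimality of $\Theta^{(n)}$ given $\tau^{(n)}$ passes to the limit. So every limit point is a fixed point, and its value of $\cL_\eps$ is at most the initial one. Theorem~\ref{th:fixed} applies. \qed

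\end{document}
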